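\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}

\newcommand{\R}{\mathbb R}
\newcommand{\Hk}{\mathcal H^k}
\newcommand{\SN}{\mathcal S_N}
\newcommand{\Es}{E^\star_\infty}
\newcommand{\rt}{\tilde r}
\newcommand{\rmax}{\tilde r_{\max}}

\title{A Short Proof of Global Convergence for\\ Continuous-Time Motion Planning and Steering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A robot must avoid obstacles throughout its motion, and finding the smoothest motion that does so is a nonconvex problem over a space of curves. Amiri et al.\ (2026) proved that their method GlobMP, started at the best feasible point of a fine grid of splines, approaches the global optimum as the number of pieces grows, up to any constraint tolerance. Their proof is hardest when the splines must match endpoint derivatives whose order is at least that of the cost. There it uses the existence of minimizers, their regularity near the endpoints, and a boundary-layer correction. We prove the full theorem, with the same rates, using none of these. We compress time slightly to free the first and last pieces, and then apply an orthogonal projection. The construction works for every curve, optimal or not, and makes no reference to the obstacles. One inequality, a consequence of Rolle's theorem, controls both the compression and the passage to the limit.
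\end{abstract}

\section{Introduction}
\label{sec:intro}

Planning a motion means choosing a curve between two prescribed states that stays clear of obstacles and of other robots. The curve should also be smooth, which is commonly expressed by penalizing its acceleration or snap \citep{mellinger}. The result is a nonconvex problem with infinitely many variables and constraints.

Most guarantees of global optimality for it come with a restriction. Graphs of convex sets optimize over a chosen decomposition of the free space \citep{marcucci}. A semidefinite relaxation yields the optimum when it is tight \citep{graesdal}. An analytic description is known for two robots that start and stop at rest, under the acceleration cost \citep{kamm}. \citet{amiri} proved a general convergence theorem for their algorithm GlobMP, and the purpose of this paper is to give a simpler proof of it.

The theorem concerns the problem
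\begin{equation}
\tag{$\mathrm P_\infty$}\label{eq:P}
\begin{alignedat}{2}
\min_{\gamma\in\Hk}\quad & E(\gamma):=\int_0^1|\gamma^{(k)}(t)|^2\,dt &\qquad&\text{smoothness}\\
\text{subject to}\quad & |\gamma_a(t)-c_j(t)|\ge r_j, &&\text{collision}\\
& |\gamma_a(t)-\gamma_{a'}(t)|\ge r_a+r_{a'}, &&\text{separation}\\
& |\gamma(t)-\rho(t)|\le\bar r, &&\text{steering}\\
& \gamma^{(s)}(0)=\alpha_s,\quad \gamma^{(s)}(1)=\omega_s\quad(0\le s\le\ell,\ s<k). &&\text{boundary}
\end{alignedat}
\end{equation}
Here $\Hk$ is the Sobolev space $H^k([0,1];\R^n)$, $|\cdot|$ is the Euclidean norm, and $\gamma_a$ is the block of coordinates belonging to robot $a$. There are finitely many collision constraints, each between one robot and a moving centre $c_j$, and a separation constraint for each pair of robots. The steering constraint, which may be absent, ties the curve to a reference $\rho$. These three kinds of constraint apply at all $t\in[0,1]$.

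Boundary values $\alpha_s,\omega_s$ are given for all $s\le\ell$, and the splines used by GlobMP match every one of them. A curve in $\Hk$, however, has endpoint derivatives only of order below $k$. When $\ell\ge k$, a spline approximation must therefore acquire the missing values, at small cost and without hitting an obstacle. This is the main difficulty, and our contributions are as follows.

\begin{enumerate}[label=\textbf{C\arabic*.},leftmargin=2.4em]
\item We obtain the missing boundary values by \emph{compressing time} (Proposition~\ref{prop:approx}). This replaces the analysis of minimizers near the endpoints by a change of variables and an integration by parts.
\item We derive the positivity of the cost, the compactness of curves of bounded cost and the exponent in the rate from \emph{one inequality} (Lemma~\ref{lem:rolle}).
\item We deduce \emph{the whole theorem} and its corollary (\S\ref{sec:theory}), for all $k$, $\ell$, degrees and position constraints that they cover. No lemma of \citet{amiri} is assumed.
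\end{enumerate}

\section{Spline formulation and gradient projection}
\label{sec:setup}

We recall the setting of \citet{amiri}. Call $\gamma\in\Hk$ \emph{admissible} if it satisfies the boundary conditions of \eqref{eq:P}. We summarize the other constraints by the \emph{clearance}
\[
\sigma(\gamma):=\inf_{t\in[0,1]}\min\Big\{|\gamma_a(t)-c_j(t)|-r_j,\ \ \tfrac12\big(|\gamma_a(t)-\gamma_{a'}(t)|-r_a-r_{a'}\big),\ \ \bar r-|\gamma(t)-\rho(t)|\Big\},
\]
where the minimum runs over all constraints. Each term is $1$-Lipschitz in the position, so for any two curves
\begin{equation}\label{eq:lip}
\sigma(q)\ge\sigma(\gamma)-\|q-\gamma\|_\infty .
\end{equation}
Fix $\rmax>0$ smaller than all $r_j$ and $r_a$. For a margin $|\rt|\le\rmax$, problem $(\mathrm P^{\rt}_\infty)$ minimizes $E$ over the admissible curves with $\sigma(\gamma)\ge\rt$. Its infimum $\Es(\rt)$ is nondecreasing in $\rt$, and $\Es:=\Es(0)$ is the value of \eqref{eq:P}.

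Fix a degree $d\ge\max\{2k-1,\ell\}$. The nodes $i/N$ cut $[0,1]$ into $N$ \emph{pieces}. The class $\SN$ consists of the $C^{k-1}$ curves that are polynomial of degree at most $d$ on each piece and take the values $\alpha_s,\omega_s$ for \emph{all} $s\le\ell$. When nonempty it is an affine space, and the free control points give an affine bijection $z\mapsto q^z$ from some $\R^D$ onto it. The cost $f(z):=E(q^z)$ is quadratic, and $\beta$ denotes the largest eigenvalue of its Hessian. We call $z$ \emph{feasible} if $\sigma(q^z)\ge\rt$.

Write each collision or separation constraint of $(\mathrm P^{\rt}_\infty)$ as $g(\gamma(t),t)\ge0$, with
\[
g(x,t)=|x_a-c_j(t)|^2-(r_j+\rt)^2\qquad\text{or}\qquad g(x,t)=|x_a-x_{a'}|^2-(r_a+r_{a'}+2\rt)^2 .
\]
These functions are convex in $x$. Let $\mathcal C(z)$ be the set of $y\in\R^D$ such that $q^y$ obeys the steering constraint of $(\mathrm P^{\rt}_\infty)$ and
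\begin{equation}\label{eq:inner}
g(q^z(t),t)+\nabla_xg(q^z(t),t)\cdot\big(q^y(t)-q^z(t)\big)\ge0\qquad\text{for all $g$ and all }t\in[0,1].
\end{equation}
\citet[eq.~(4)]{amiri} express the same condition through cones of Bernstein coefficients. With exact repair and step $\eta$, \emph{GlobMP} is the iteration
\begin{equation}\label{eq:step}
z^+=\operatorname*{arg\,min}_{y\in\mathcal C(z)}\big|y-(z-\eta\nabla f(z))\big|^2 .
\end{equation}
The \emph{grid} of spacing $h$ is the image of $h\mathbb Z^D$ under a fixed affine bijection of $\R^D$, so it may be laid out in coordinates other than those of \eqref{eq:step}. The \emph{grid start} $z_h$ is a feasible grid point of least cost.

\section{Theory}
\label{sec:theory}

The statements are collected here and proved in Appendix~\ref{app:proofs}.

\begin{assumption}[data]\label{as:A}
We have $k\ge1$ and $\ell\ge0$, the curves $c_j$ and $\rho$ are continuous, and \eqref{eq:P} has a feasible curve.
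\end{assumption}

\begin{assumption}[boundary conditions]\label{as:B}
$2(\ell+1)\ge k$.
\end{assumption}

The original hypotheses include these, and also ask for piecewise-polynomial data and strictly feasible endpoints. Put $r:=\min\{k-\frac12,1\}$.

\begin{theorem}[{\citealp[Theorem~1]{amiri}}]\label{thm:main}
Let Assumptions~\ref{as:A} and~\ref{as:B} hold and let $U\ge0$. There is a constant $C>0$, depending only on $U$, $\rmax$ and the data, such that with $\delta_N:=CN^{-r}$ the following statements hold for GlobMP on $(\mathrm P^{\rt}_\infty)$ over $\SN$, with any step $0<\eta<2/\beta$.
\begin{enumerate}[label=\textup{\textbf{(\roman*)}},leftmargin=2.4em]
\item A feasible start produces only feasible iterates, and their costs do not increase.
\item Suppose that $\delta_N\le\mu\le\rmax-\rt$ and $\Es(\rt+\mu)\le U$; the latter holds if $(\mathrm P^{\rt+\mu}_\infty)$ has a feasible curve of cost at most $U$. Then $z_h$ exists for all sufficiently small $h$, and each iterate $z$ of the run from $z_h$ satisfies
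\[
\Es(\rt)\le f(z)\le\Es(\rt+\delta_N)+\delta_N .
\]
\item Suppose that $U\ge\Es$, $\delta_N\le\mu\le\rmax$ and $\rt=-\mu$. The curves of \textup{(ii)} then cost at most $\Es+\delta_N$, and they meet the constraints of \eqref{eq:P} up to $\mu$, or $2\mu$ for separations. Choose one such curve $q_i$ for each term of a sequence $\mu_i\to0$, which forces $N_i\to\infty$. Then $E(q_i)\to\Es$, and every subsequence of $(q_i)$ has a further subsequence converging uniformly to a global minimizer of \eqref{eq:P}.
\end{enumerate}
\end{theorem}

If $\Es(\rt)\to\Es$ as $\rt\downarrow0$, part (ii) with $\rt=0$ gives exactly feasible curves whose costs tend to $\Es$.

We keep the original outline of descent, approximation and passage to the limit, and the main change is in the approximation. For $\ell\ge k$, write a curve as $b+v$, where $b$ is a fixed smooth curve carrying all the boundary values. Run $v$ slightly faster, so that it starts one piece late and finishes one piece early. On the two end pieces only $b$ remains, and a projection onto splines leaves those pieces untouched. Time shifts by at most $1/N$, and $v$ is H\"older continuous with exponent $r$. This is the source of the rate $N^{-r}$.

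\begin{corollary}[{\citealp[Corollary~2]{amiri}}]\label{cor:eps}
\textup{\textbf{(i)}} For $\ell<k$, Theorem~\ref{thm:main} remains true with $k-\frac12$ in place of $r$ and with $C=1+2\sqrt U$. \textup{\textbf{(ii)}} For either choice of $(r,C)$ and any $\varepsilon>0$, taking $N\ge(C/\min\{\varepsilon,\mu\})^{1/r}$ in Theorem~\ref{thm:main}\textup{(iii)} gives cost at most $\Es+\varepsilon$.
\end{corollary}

\section{Conclusion}

The global convergence of GlobMP rests on a fact about splines alone: any admissible curve can be approximated in $\SN$, in position and in cost, at rate $N^{-r}$. A time compression and a projection prove this fact, and the obstacles enter the approximation step only through \eqref{eq:lip}. As in the original, the guarantee is for the grid start and the exact repair. It does not make the grid search efficient.

\section*{AI use statement}
This paper was written by an AI model. Its proofs have not been formally verified.

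\begin{thebibliography}{11}

\bibitem[Amiri et~al.(2026)]{amiri}
M.~Amiri, S.~Didari, D.~Ataee Tarzanagh, H.~Moon, and Y.~Kwon.
Continuous-time motion planning and steering with global convergence.
arXiv:2610.30607, 2026.

\bibitem[Beir\~ao da Veiga et~al.(2011)]{beirao}
L.~Beir\~ao da Veiga, A.~Buffa, J.~Rivas, and G.~Sangalli.
Some estimates for $h$--$p$--$k$-refinement in isogeometric analysis.
\emph{Numerische Mathematik}, 118:271--305, 2011.

\bibitem[Goldstein(1964)]{goldstein}
A.~A. Goldstein.
Convex programming in Hilbert space.
\emph{Bulletin of the American Mathematical Society}, 70:709--710, 1964.

\bibitem[Graesdal et~al.(2026)]{graesdal}
B.~P. Graesdal, A.~Amice, P.~A. Parrilo, and R.~Tedrake.
Semidefinite relaxations for collision-free motion planning.
arXiv:2606.14063, 2026.

\bibitem[Kamm et~al.(2026)]{kamm}
J.~Kamm, A.~Terpin, and R.~D'Andrea.
A complete analytical characterization of optimal collision-free motion for two robots.
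arXiv:2610.41558, 2026.

\bibitem[Liu et~al.(2018)]{liu}
C.~Liu, C.-Y. Lin, and M.~Tomizuka.
The convex feasible set algorithm for real time optimization in motion planning.
\emph{SIAM Journal on Control and Optimization}, 56:2712--2733, 2018.

\bibitem[Marcucci et~al.(2023)]{marcucci}
T.~Marcucci, M.~Petersen, D.~von Wrangel, and R.~Tedrake.
Motion planning around obstacles with convex optimization.
\emph{Science Robotics}, 8(84), 2023.

\bibitem[Marks and Wright(1978)]{marks}
B.~R. Marks and G.~P. Wright.
A general inner approximation algorithm for nonconvex mathematical programs.
\emph{Operations Research}, 26:681--683, 1978.

\bibitem[Mellinger and Kumar(2011)]{mellinger}
D.~Mellinger and V.~Kumar.
Minimum snap trajectory generation and control for quadrotors.
In \emph{IEEE International Conference on Robotics and Automation}, 2011.

\bibitem[Sande et~al.(2022)]{sande}
E.~Sande, C.~Manni, and H.~Speleers.
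Ritz-type projectors with boundary interpolation properties and explicit spline error estimates.
\emph{Numerische Mathematik}, 151:475--494, 2022. arXiv:2105.11252.

\bibitem[Temam(1977)]{temam}
R.~Temam.
\emph{Navier--Stokes Equations: Theory and Numerical Analysis}.
North-Holland, 1977.

\end{thebibliography}

\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Addendum to Section~\ref{sec:intro}: related work}

\noindent\textbf{The original proof.}
The only earlier proof we know is that of \citet[Appendix~A3.2]{amiri}. We take from it the descent step, the idea of paying for the approximation error with a margin, the argument that the grid meets a ball of good splines, and the use of weak limits. For $\ell<k$, our approximation is essentially their Lemma~12(a,b).

For $\ell\ge k$, their Lemma~12(c) starts from an exact minimizer of the tightened problem. Strict feasibility of the endpoints and equicontinuity give time windows, of uniform length, in which no constraint is active. The Euler--Lagrange equation shows that the minimizer is polynomial there, and equivalence of norms bounds its high derivatives. A rescaled spline on two pieces is then added at each end, and its cost and feasibility are estimated. That route keeps the displacement of order $N^{-(k-1/2)}$, although the theorem needs only $N^{-r}$. By using this slack we avoid all of these steps. Lemma~\ref{lem:rolle} also replaces their kernel computation, their coercivity argument by contradiction and their use of compact Sobolev embeddings.

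\medskip\noindent\textbf{Projections and dilations.}
The operator of Lemma~\ref{lem:proj} is known; see \citet{beirao} and \citet[eq.~(6), Lemma~2 and Example~6]{sande}. For $d=2k-1$ it is piecewise Hermite interpolation. We use the full degree $d$ so that it reproduces the end pieces. Dilating a function to pull its support away from the boundary is a textbook device in density proofs on star-shaped domains \citep[e.g.,][Chapter~I, \S1]{temam}, and the Rolle argument in Lemma~\ref{lem:rolle} is classical too. Our contribution is to combine these tools so that no regularity of minimizers is needed.

\medskip\noindent\textbf{Feasible descent.}
Theorem~\ref{thm:main}(i) is the usual estimate for gradient projection \citep{goldstein}, applied to an inner convex approximation of the feasible set \citep{marks}. Such approximations are used for motion planning by \citet{liu}.

\section{Addendum to Section~\ref{sec:theory}: proofs}
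\label{app:proofs}

\subsection{Preliminaries}

Let $V$ be the closed subspace of $\Hk$ whose elements have vanishing derivatives of orders $0,\dots,\min\{\ell,k-1\}$ at both endpoints. The admissible curves form a translate of $V$.

\begin{lemma}[the cost controls the curve]\label{lem:rolle}
For $v\in V$, $0\le s<k$ and $t,t'\in[0,1]$,
\[
\|v^{(s)}\|_\infty\le\sqrt{E(v)},\qquad |v(t)-v(t')|\le\sqrt{E(v)}\,|t-t'|^r .
\]
In particular, $\sqrt E$ is a Hilbert norm on $V$, equivalent to that of $\Hk$.
\end{lemma}

\begin{proof}
After taking the inner product with a unit vector, we may assume that $v$ is scalar. By Assumption~\ref{as:B}, it has at least $2\min\{\ell+1,k\}\ge k$ zeros, counted with multiplicity. By Rolle's theorem, each of $v,v',\dots,v^{(k-1)}$ vanishes somewhere in $[0,1]$. Integrating from these zeros,
\[
\|v\|_\infty\le\|v'\|_\infty\le\dots\le\|v^{(k-1)}\|_\infty\le\int_0^1|v^{(k)}|\le\sqrt{E(v)} .
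\]
The second inequality of the lemma follows from the bound on $v'$ if $k\ge2$, and from Cauchy--Schwarz if $k=1$.
\end{proof}

For $w\in\Hk$, define $\Pi w\in\Hk$ as follows. Its derivatives of order below $k$ at $0$ are those of $w$. On each piece, its $k$th derivative is the $L^2$-orthogonal projection of $w^{(k)}$ onto the polynomials of degree at most $d-k$. Thus $\Pi w$ is $C^{k-1}$ and has degree at most $d$ on each piece.

\begin{lemma}[projection]\label{lem:proj}
We have $E(\Pi w)\le E(w)$ and $\|\Pi w-w\|_\infty\le\sqrt{E(w)}\,N^{-(k-1/2)}$. The derivatives of $\Pi w$ and $w$ of order below $k$ agree at every node, and $\Pi w=w$ on any piece where $w$ is a polynomial of degree at most $d$.
\end{lemma}

\begin{proof}
Let $e=w-\Pi w$. Orthogonality gives $E(\Pi w)+E(e)=E(w)$. For $s<k$, Taylor's formula reads
\[
e^{(s)}(t)=\int_0^t\frac{(t-u)^{k-1-s}}{(k-1-s)!}\,e^{(k)}(u)\,du .
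\]
The kernel is a polynomial in $u$ of degree at most $k-1\le d-k$, so each complete piece contributes zero. Hence the integral may start at the last node in $[0,t]$. It follows that $e^{(s)}$ vanishes at the nodes, and that $e$ vanishes on any piece where $e^{(k)}$ does. Finally, Cauchy--Schwarz on one piece gives $|e(t)|\le N^{-(k-1)}N^{-1/2}\sqrt{E(e)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proposition}[spline approximation]\label{prop:approx}
For each $U>0$ there is $K>0$, depending only on $U$, $k$, $\ell$ and the boundary values, with the following property. Let $\gamma$ be admissible with $E(\gamma)\le U$, and let $N\ge3$ if $\ell\ge k$. Then some $q\in\SN$ satisfies
\[
\|q-\gamma\|_\infty\le KN^{-r},\qquad E(q)\le E(\gamma)+KN^{-r}.
\]
If $\ell<k$, one can take $K=\sqrt U$ and replace $r$ by $k-\frac12$.
\end{proposition}

\begin{proof}
If $\ell<k$, take $q=\Pi\gamma$ and apply Lemma~\ref{lem:proj}.

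Let $\ell\ge k$. Fix a $C^\infty$ curve $b$ equal to $\sum_{s\le\ell}\alpha_st^s/s!$ on $[0,\frac13]$ and to $\sum_{s\le\ell}\omega_s(t-1)^s/s!$ on $[\frac23,1]$. Then $v:=\gamma-b$ lies in $V$, and $\sqrt{E(v)}\le M:=\sqrt U+\sqrt{E(b)}$.

\emph{Compress.} Let $\theta$ equal $0$ on the first piece, $1$ on the last piece, and $(Nt-1)/(N-2)$ in between, so that $|\theta(t)-t|\le1/N$. Put $\tilde v:=v\circ\theta$. This curve is zero on the two end pieces. It lies in $V$, because all derivatives of $v$ of order below $k$ vanish at $0$ and $1$. Lemma~\ref{lem:rolle} and a change of variables give
\begin{equation}\label{eq:compress}
\|\tilde v-v\|_\infty\le MN^{-r},\qquad E(\tilde v)=(1-2/N)^{1-2k}E(v)\le(1+9^k/N)\,E(v),
\end{equation}
where the last step bounds the convex function $x\mapsto(1-2x)^{1-2k}$ by its chord on $[0,\frac13]$. Let $w:=b+\tilde v$. Expanding the squares and integrating the cross term by parts $k$ times,
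\[
E(w)-E(\gamma)=E(\tilde v)-E(v)+2(-1)^k\int_0^1b^{(2k)}\cdot(\tilde v-v)\,dt\le AN^{-r},
\]
by \eqref{eq:compress}, with $A:=9^kM^2+2M\|b^{(2k)}\|_\infty$. There are no boundary terms, since $\tilde v-v\in V$.

\emph{Project.} Let $q:=\Pi w$. As $N\ge3$, on each end piece $w=b$ is a polynomial of degree at most $\ell\le d$. By Lemma~\ref{lem:proj}, $q=b$ there, so $q\in\SN$. The same lemma gives
\[
E(q)\le E(w)\le E(\gamma)+AN^{-r},\qquad \|q-\gamma\|_\infty\le\sqrt{U+A}\,N^{-(k-1/2)}+MN^{-r}.
\]
Thus $K=A+M+\sqrt{U+A}$ works.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:main}(i).}
Let $z$ be feasible. The set $\mathcal C(z)$ is closed and convex and contains $z$, so $z^+$ is well defined. It is feasible by \eqref{eq:inner}, because a convex function lies above its tangent planes. Put $\Delta=z^+-z$. The optimality condition for \eqref{eq:step}, tested at $y=z$, is $\eta\nabla f(z)\cdot\Delta\le-|\Delta|^2$. Therefore
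\[
f(z^+)-f(z)\le\nabla f(z)\cdot\Delta+\tfrac\beta2|\Delta|^2\le\big(\tfrac\beta2-\tfrac1\eta\big)|\Delta|^2\le0 .
\]

\paragraph{Proof of Theorem~\ref{thm:main}(ii).}
Let $K$ be the constant of Proposition~\ref{prop:approx} for the cost bound $U+\frac12$, and set
\[
C:=1+2\sqrt U\quad(\ell<k),\qquad C:=K+4\rmax\quad(\ell\ge k).
\]
Then $C>K$; in the first case this holds because $K=\sqrt{U+1/2}$. In the second case, $\delta_N\le\mu\le2\rmax$ forces $N\ge N^r=C/\delta_N>2$, as the proposition requires.

By monotonicity, $\Es(\rt+\delta_N)\le U$. By the definition of this infimum, there is an admissible $\gamma$ with
\[
\sigma(\gamma)\ge\rt+\delta_N,\qquad E(\gamma)<\Es(\rt+\delta_N)+\min\big\{\tfrac12,\,(C-K)N^{-r}\big\}.
\]
Proposition~\ref{prop:approx} and \eqref{eq:lip} turn it into a spline $q\in\SN$ with
\[
\sigma(q)>\rt,\qquad E(q)<\Es(\rt+\delta_N)+\delta_N .
\]
These strict inequalities persist on a ball around the coordinates of $q$, and the ball contains a grid point for all small $h$. By Lemma~\ref{lem:rolle}, $z\mapsto\sqrt{E(q^z-q^0)}$ is a norm on $\R^D$, so each sublevel set of $f$ is bounded and contains finitely many grid points. Hence $z_h$ exists, and $f(z_h)<\Es(\rt+\delta_N)+\delta_N$. By (i), all iterates obey this bound. They are feasible for $(\mathrm P^{\rt}_\infty)$, so they cost at least $\Es(\rt)$.

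\paragraph{Proof of Theorem~\ref{thm:main}(iii).}
Apply (ii) with $\rt=-\mu$. The curves have clearance at least $-\mu$, which is the stated tolerance, and cost at most $\Es(\delta_N-\mu)+\delta_N\le\Es+\delta_N$. In particular, $\sigma(q_i)\ge-\mu_i$ and $E(q_i)\le\Es+\mu_i$.

The curves $v_i:=q_i-q_1$ are thus bounded in the Hilbert space $V$. Any subsequence has a further subsequence along which $v_i$ converges weakly to some $v\in V$. By Lemma~\ref{lem:rolle}, point evaluations are continuous on $V$ and the $v_i$ are equicontinuous, so the convergence is uniform. The limit $\gamma:=q_1+v$ is admissible, and $\sigma(\gamma)\ge0$ by \eqref{eq:lip}. Since $q_i^{(k)}$ converges weakly to $\gamma^{(k)}$ in $L^2$, along this subsequence
\[
\Es\le E(\gamma)\le\liminf E(q_i)\le\limsup E(q_i)\le\Es .
\]
So $\gamma$ is a global minimizer. The first subsequence was arbitrary, so $E(q_i)\to\Es$ along the whole sequence. \qed

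\paragraph{Proof of Corollary~\ref{cor:eps}.}
For $\ell<k$, Proposition~\ref{prop:approx} holds with exponent $k-\frac12$, and the proof above applies unchanged with that exponent and $C=1+2\sqrt U$. For (ii), the bound on $N$ says that $\delta_N\le\min\{\varepsilon,\mu\}$. \qed

\subsection{Scope of the assumptions}

\citet{amiri} also state their theorem for ellipsoidal obstacles, walls and workspace boxes, and the proof above covers these. An ellipsoid adds the term $|\Sigma_j^{1/2}(x-c_j(t))|-r_j$ to the clearance, where $\Sigma_j\succeq0$ and $x=\gamma(t)$. A wall or a face of a box adds $\nu\cdot x-\xi$, where $|\nu|=1$. The corresponding functions $g$ are convex in $x$, so (i) is unaffected. Inequality \eqref{eq:lip} holds with $\|q-\gamma\|_\infty$ multiplied by $L:=\max\{1,\max_j\lambda_{\max}(\Sigma_j)^{1/2}\}$. After multiplying $C$ by $L$, as the original also does, we still have $\sigma(q)\ge\rt+\delta_N-LKN^{-r}>\rt$ in (ii), and the rest of the proof is the same.

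\end{document}
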